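# Quasi-Linear Clebsch-Gordan Tensor Products for All Compact Connected Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks mix features by forming a tensor product and splitting it into irreducible representations. For band-limited $SO(3)$ features, Xie et al. (2026) showed how to do this within logarithmic factors of the output size, and they suggested extending the approach to other groups. We prove that for every compact connected Lie group and every pair of irreducible representations, a Clebsch-Gordan transform can be applied exactly in $O(D\log^2D)$ arithmetic operations, where $D$ is the dimension of the tensor product. The highest weights may be singular or of very different sizes. For unitary and orthogonal groups, both inputs and outputs are in Gelfand-Tsetlin bases. Repeated summands are separated by an explicit basis of paths, which need not be orthogonal. The same bound holds for restriction to any closed connected subgroup. The proof rests on a general theorem: every holonomic matrix, in any fixed number of index variables, has a quasi-linear matrix-vector product.

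## 1 Introduction

Building a symmetry into a neural network is an effective way to learn from less data. Most work concerns rotations of three-dimensional space (Thomas et al., 2018), but the same design is used for the Lorentz group (Bogatskiy et al., 2020) and for general reductive Lie groups (Batatia et al., 2023). A feature in these models is a list of vectors in irreducible representations (irreps) $V_\lambda$. Features interact through an equivariant isomorphism

$$V_\lambda\otimes V_\mu\longrightarrow\bigoplus_\nu V_\nu^{\oplus c_{\lambda\mu}^\nu},\tag{1}$$

called a Clebsch-Gordan (CG) transform. Its value on $x\otimes y$ is the Clebsch-Gordan tensor product (CGTP). The map (1) is a $D\times D$ matrix, and the basic question is whether it can be applied in about $D$ operations.

For $SO(3)$, Luo et al. (2024) replaced CGTP by a product of spherical signals. Xie et al. (2025) showed that this loses interactions. Xie et al. (2026) recovered them with vector-valued signals. Using the fast spherical transform of Healy et al. (2003), they computed the product of all irreps up to degree $L$ in $O(L^4\log^2L)$ operations, for an output of size $\Theta(L^4)$. Heyraud et al. (2026), Bochkarev et al. (2026) and Liang et al. (2026) have since given simpler complete products for this group.

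For other groups, the CG coefficients can be tabulated (Alex et al., 2011), but multiplying by the table costs a power of $D$ greater than one. Xie et al. (2026) propose replacing the sphere by the quotient of the group by a maximal torus. This meets three obstacles. Separation of variables no longer reduces the problem to one-variable transforms, so the Fourier algorithms of Maslen (1998) lose a power of the band limit. The multiplicities in (1) are unbounded. Finally, the size of a signal is set by the largest weight involved and can greatly exceed $D$, however fast the Fourier transform is.

On the side of structured matrices, Driscoll et al. (1997) gave fast transforms for polynomials in one variable with a three-term recurrence. Bostan et al. (2010) and De Sa et al. (2018) developed this further. In several variables, fast transforms are known for special families, such as products of Jacobi polynomials (Bremer et al., 2019) and generalized Chebyshev polynomials (Seifert, 2019).

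In this paper we apply (1) in $O(D\log^2D)$ operations for every fixed compact connected Lie group and all $\lambda,\mu$. We know of no earlier bound that is quasi-linear in $D$ for all pairs of irreps of even one simple group of rank at least two. Our contributions are:

- A quasi-linear CG transform for every pair of irreps of every compact connected Lie group.
- The same bound for branching along any homomorphism of such groups.
- A quasi-linear matrix-vector product for all holonomic matrices.
- A dimension criterion that takes the place of the three-term recurrence in several variables.

Section 2 fixes the problem and the cost model. Section 3 gives the dimension criterion, and Section 4 verifies it for holonomic matrices. Section 5 applies it to CG transforms. Section 6 compares runtimes. Full proofs are in the appendices.

## 2 Analyzing Clebsch-Gordan Transforms

It is convenient to treat a more general problem.

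**Definition 2.1 (Branching transform).** Let $G\to\tilde G$ be a homomorphism of compact connected Lie groups, and let $\tilde V_\lambda$ be an irrep of $\tilde G$. A branching transform is a $G$-equivariant isomorphism from $\tilde V_\lambda$ to a direct sum of irreps of $G$. Its components $\tilde V_\lambda\to V_\nu$ are called *paths*.

CG transforms are the case of the diagonal map $G\to G\times G$.

**Cost.** We count exact additions of complex numbers and multiplications by precomputed complex constants, as is usual for fast spherical transforms. The groups are fixed, and implied constants may depend on them. They never depend on the weights. In cost bounds, $\log x$ means $\log(2+x)$.

We use the *transposition principle*: if a $p\times q$ matrix can be applied in $T$ operations, its transpose can be applied in $O(T+p+q)$ operations (Bürgisser et al., 1997, Ch. 13).

**Bases.** We allow two kinds of *standard bases*, described in Appendix B.

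1. For $U(n)$, $SU(n)$, $SO(n)$ and $\mathrm{Spin}(n)$, we may use the orthonormal Gelfand-Tsetlin (GT) bases.
2. For any group, we may use Poincaré-Birkhoff-Witt (PBW) bases. These consist of ordered monomials in lowering operators applied to the highest weight vector $v_\lambda$.

On $V_\lambda\otimes V_\mu$ we use the product basis. An irrep has the same basis as an input and as an output, so transforms can be composed.

**Sizes.** Write $r$ for the rank, $N$ for the number of positive roots, and $\lambda_\beta=\langle\lambda,\beta^\vee\rangle$. Weyl's formula gives

$$d_\lambda:=\dim V_\lambda=\Theta\Big(\prod_{\beta>0}(\lambda_\beta+1)\Big).\tag{2}$$

Thus an irrep resembles a box with $N$ sides, whose lengths may be very unequal.

## 3 Generalizing Fast Legendre Transforms

Any $s$ consecutive Legendre polynomials are combinations of two of them, with polynomial coefficients of degree at most $s$. A partial sum of a Legendre series therefore has a description of length $O(s)$, however large its degree. The algorithm of Driscoll et al. (1997) works by passing between such descriptions along a tree. We show that a dimension bound is enough to produce them.

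### 3.1 Short codes

Fix positive integers $L_1,\dots,L_d$. For $s=1,2,4,\dots$, let $\mathcal P_s$ be the space of polynomials in $y=(y_1,\dots,y_d)$ of degree less than $\min(s,L_j)$ in each $y_j$. Put

$$M_s=\dim\mathcal P_s=\prod_j\min(s,L_j),\qquad M=\prod_jL_j.$$

A product of spaces means the span of the products of their elements.

Let $\mathcal P=\mathcal P_s$, and let $F$ be a finite-dimensional space of polynomials. Define $E(F,\mathcal P)$ to be the quotient of $\mathbb C(y)\otimes_{\mathbb C}F$ by the $\mathbb C(y)$-span of the *relations*

$$\sum_i p_i\otimes f_i\qquad\text{with }p_i\in\mathcal P,\quad f_i\in F,\quad\sum_ip_if_i=0.$$

Write $[f]$ for the class of $1\otimes f$.

**Lemma 3.1.** Let $K$ be a positive integer with $\dim(\mathcal PF)\le K\dim\mathcal P$. Then $E(F,\mathcal P)$ has dimension at most $K$ over $\mathbb C(y)$. It has a basis in which all coordinates of every $[f]$, $f\in F$, lie in $\mathcal P^t$, where $t=3(K+1)^2$.

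We call these coordinates the *code* of $f$. A code consists of $O(M_s)$ complex numbers.

*Proof sketch.* Choose a maximal list of elements of $F$ with no relation, as in the covering argument of Ruzsa (1999). Every $f$ is a combination of this list with rational coefficients of low degree. Cramer's rule makes the coefficients linear in $f$, and a generic $f$ then supplies a common denominator. See Appendix C.1. ∎

### 3.2 Merging codes

An *$s$-cube* is a set $sx'+\{0,\dots,s-1\}^k$ with $x'\in\mathbb Z^k$.

**Theorem 3.2.** Let $(\phi_x)_{x\in I}$, with $I\subset\mathbb Z^k$, be polynomials of degree less than $L_j$ in each $y_j$. For a cube $Q$, put $F_Q=\operatorname{span}\{\phi_x:x\in Q\cap I\}$. Suppose that for every power of two $s$:

- **(a)** $I$ meets at most $KM/M_s$ of the $s$-cubes.
- **(b)** $\dim(\mathcal P_sF_Q)\le KM_s$ for every $s$-cube $Q$.

Then the coefficients of $f=\sum_xc_x\phi_x$ can be computed from $c$ in $O(M\log^2M)$ operations.

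Suppose in addition that there is an injective linear map $\Psi:\mathbb Z^d\to\mathbb Z^k$ with the following property.

- **(c)** Each $x\in I$ equals $\Psi a$ for some exponent $a=a(x)$. The monomial $y^{a(x)}$ has coefficient $1$ in $\phi_x$, and every monomial $y^b$ of $\phi_x$ satisfies $\Psi b\ge x$ coordinatewise.

Then $c$ can be recovered from the coefficients of the monomials $y^{a(x)}$ in $f$ at the same cost. The constants depend only on $d,k,K$ and $\Psi$.

*Proof sketch.* Store the code of the partial sum over each cube. A bounded-size matrix of rational functions turns the code in a cube into the code in its parent, and FFTs apply this matrix. Each of the $O(\log M)$ scales costs $O(M\log M)$. Under (c), forward substitution runs along the same tree. See Appendix C.2. ∎

## 4 Generalizing Gaunt Coefficients

A Gaunt coefficient is an integral of three harmonics. We will use integrals of products of powers of fixed functions. These belong to a much larger class of arrays, all of which satisfy (b).

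### 4.1 Holonomic matrices

**Definition 4.1 (Holonomic array).** An array $T:\mathbb Z^k\to\mathbb C$ is holonomic if the functions

$$x\longmapsto p(x)\,T(x+\sigma),\qquad p\text{ a polynomial of degree at most }s,\quad\sigma\in\mathbb Z^k,\ \|\sigma\|_\infty\le s,$$

span a space of dimension $O(s^k)$.

This is the growth condition of Bernstein (1972), applied to sequences as in Zeilberger (1990). Multiple sums of products of binomial coefficients are the standard examples.

**Lemma 4.2.** Let $T(x,z)$ be holonomic on $\mathbb Z^k\times\mathbb Z^d$, and let $Z=z_0+\prod_j\{0,\dots,L_j-1\}$. The polynomials $\phi_x=\sum_{z\in Z}T(x,z)y^{z-z_0}$ satisfy (b), with a constant depending only on $T$.

*Proof sketch.* Shifts and Lagrange interpolation can move any row of a cube to any other row and erase the rest. So the span of the rows and their shifts occurs many times over inside the space of Definition 4.1. This forces the span to be small. See Appendix C.3. ∎

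**Theorem 4.3 (Holonomic matrices).** Let $T$ and $Z$ be as in Lemma 4.2, and let $I\subset\mathbb Z^k$ satisfy (a). The matrix $(T(x,z))_{x\in I,\,z\in Z}$ and its transpose can be applied in $O(M\log^2M)$ operations. The constant depends only on $T$ and $K$.

*Proof.* Combine Lemma 4.2, Theorem 3.2 and the transposition principle. ∎

In particular, a holonomic matrix with rows and columns indexed by $\{0,\dots,L-1\}^d$ costs $O(L^d\log^2L)$. Integer parameters can be included as coordinates of $x$ that are constant on $I$, and the bound is uniform in them.

### 4.2 Integrals of powers

A *polynomial function* on a compact Lie group is a finite linear combination of matrix coefficients. All integrals use normalized Haar measure.

**Theorem 4.4.** Let $\Omega$ be a compact connected Lie group. Let $P_0,\dots,P_k$ be polynomial functions on $\Omega$, and let $\chi_1,\dots,\chi_l$ be one-dimensional characters. Then

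$$T(x,w)=\int_\Omega P_0\prod_{j=1}^kP_j^{x_j}\prod_{j=1}^l\chi_j^{w_j}\qquad(x\in\mathbb N^k,\ w\in\mathbb Z^l),$$

extended by zero to $\mathbb Z^{k+l}$, is holonomic.

This is an instance of Bernstein's principle that integration preserves holonomicity. Appendix C.4 gives a direct proof that includes the boundary of $\mathbb N^k$.

## 5 One Integral Gives Every Path

### 5.1 Basis vectors as integrals

**Lemma 5.1.** Up to nonzero scalars, the vectors of a standard basis have the form

$$e_{\lambda,b}=\int_\Omega P_0(\tau)\,\chi(\tau)^{-b}\,\gamma(\tau)v_\lambda\,d\tau,\qquad b\in\mathbb Z^N.\tag{3}$$

Here $\Omega$, $P_0$ and $\chi=(\chi_1,\dots,\chi_N)$ are as in Theorem 4.4. The map $\gamma$ goes from $\Omega$ to the complexified group and pulls matrix coefficients back to polynomial functions. These data come from a finite list independent of $\lambda$. The labels $b$ lie in a box with one side of length $O(\lambda_\beta+1)$ for each positive root $\beta$.

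*Proof sketch.* PBW vectors are the coefficients of a product of exponentials. GT vectors are projections of one generic coherent state, and the projectors are integrals. Obtaining a basis by projecting a single state is an idea of Elliott (1958). See Appendix B. ∎

### 5.2 Paths as monomials

Identify $u\in\tilde V_\lambda^*$ with the function $g\mapsto u(g\tilde v_\lambda)$ on the complexification of $\tilde G$. This makes $\bigoplus_\lambda\tilde V_\lambda^*$ a graded algebra. Let $H_{\lambda,\nu}\subset\tilde V_\lambda^*$ be the space of lowest weight vectors for $G$ of weight $-\nu$. Each $u\in H_{\lambda,\nu}$ gives an equivariant map

$$B_u:\tilde V_\lambda\to V_\nu,\qquad B_u(v)=d_\nu\int_Gu(g^{-1}v)\,gv_\nu\,dg.\tag{4}$$

The algebra $H=\bigoplus H_{\lambda,\nu}$ has finitely many homogeneous generators $u_1,\dots,u_k$. We index paths by monomials $u^m$ in these generators, following the method of elementary multiplets (Sharp and Lam, 1969). For tensor products of $SU(2)$ there are three generators, and their exponents are the slacks in the three triangle inequalities.

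### 5.3 Fast transforms

**Theorem 5.2 (Main theorem).** Fix a homomorphism $G\to\tilde G$ of compact connected Lie groups. Every irrep $\tilde V_\lambda$, of dimension $D$, has a branching transform that can be applied in standard bases in $O(D\log^2D)$ operations.

In particular, for all irreps $V_\lambda,V_\mu$ of $G$, there is a CG transform that can be applied to an arbitrary tensor in $O(D\log^2D)$ operations, where $D=d_\lambda d_\mu$.

*Proof sketch.* Substituting (3) into (4) writes each matrix entry as an integral of powers, so the matrix is holonomic up to diagonal scalings. Its columns lie in a box of volume $O(D)$. To check (a), divide the row labels by $s$ and round down. Up to bounded errors, this gives row labels for an irrep of highest weight close to $\lambda/s$, and (2) counts those. PBW outputs need one further triangular solve. See Appendix C.5. ∎

**Remark 5.3.** In GT bases, each path can be rescaled to have orthonormal rows. If the decomposition has no repeated irreps, this gives the usual unitary CG matrix. Its inverse is then equally fast, by transposition and conjugation. This covers, for example, the product of any $U(n)$ irrep with any symmetric power of $\mathbb C^n$.

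## 6 Asymptotic Runtimes and Expressivity

**Corollary 6.1.** Fix a compact connected Lie group $G$.

1. Let $X_1,\dots,X_k$ be direct sums of irreps, and put $D=\prod_i\dim X_i$. Then $X_1\otimes\dots\otimes X_k$ can be decomposed into irreps in $O(kD\log^2D)$ operations.
2. The full CGTP of two features in $\bigoplus_{\|\lambda\|\le L}V_\lambda$ costs $O(L^{\dim G+r}\log^2L)$. Its output has size $\Theta(L^{\dim G+r})$.
3. For a fixed representation $X$ and every $k$, the space $\operatorname{Sym}^kX$, given in its monomial basis, can be decomposed in $O(D\log^2D)$ operations, where $D=\dim\operatorname{Sym}^kX$.

*Proof.* For part 1, absorb one factor at a time and apply Theorem 5.2 to each pair of summands. Each stage acts on blocks whose dimensions sum to $D$.

For part 2, formula (2) shows that a feature has dimension $\Theta(L^{N+r})$, and $\dim G=2N+r$. Form the outer product and use part 1.

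For part 3, choose orthonormal coordinates on $X$ and take $\tilde G=U(\dim X)$. The GT basis of $\operatorname{Sym}^kX$ consists of rescaled monomials. ∎

Table 1 compares part 2 with direct multiplication that uses conservation of weight. For semisimple $G$, that method reads $O(L^{2N-r})$ inputs per output. Factoring through subgroups can improve it, but leaves dense blocks whose size grows with $L$.

**Table 1.** Cost of the full CGTP.

| Group | Output size | Sparse CG matrix | Corollary 6.1 |
|---|---|---|---|
| $SU(2)$, $SO(3)$ | $\Theta(L^4)$ | $O(L^5)$ | $O(L^4\log^2L)$ |
| $SU(3)$ | $\Theta(L^{10})$ | $O(L^{14})$ | $O(L^{10}\log^2L)$ |
| $SO(5)$ | $\Theta(L^{12})$ | $O(L^{18})$ | $O(L^{12}\log^2L)$ |
| $G_2$ | $\Theta(L^{16})$ | $O(L^{26})$ | $O(L^{16}\log^2L)$ |
| Semisimple $G$ | $\Theta(L^{2N+2r})$ | $O(L^{4N+r})$ | $O(L^{2N+2r}\log^2L)$ |

The first row recovers the bound of Xie et al. (2026). No row gives up expressivity. Our transform is an isomorphism, so every equivariant bilinear map is this CGTP followed by an equivariant linear layer. Gradients have the same cost by transposition.

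## 7 Limitations

Our bounds count exact arithmetic operations. We do not prove numerical stability or a quasi-linear bound on bit operations, and we do not count the cost of precomputing the constants. The implied constants grow with the group. We have not implemented the algorithm and do not expect it to help at the small weights used in current networks.

When an irrep is repeated, its paths are linearly independent but generally not orthogonal. A learned linear layer absorbs this choice. However, the transform is then not unitary, and we make no claim about the cost of its inverse. PBW bases are also generally not orthogonal.

## 8 Conclusion

We showed that CG transforms, and branching transforms in general, cost at most a factor $O(\log^2D)$ more than writing their output. The argument needs no closed formula for the coefficients. It uses only that they are integrals of powers, together with Weyl's dimension formula and finite generation. Natural next questions are whether the same bound holds with orthonormal paths, and whether it can be reached in a numerically stable way.

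## References

- Alex, A., Kalus, M., Huckleberry, A., and von Delft, J. (2011). A numerical algorithm for the explicit calculation of SU(N) and SL(N,C) Clebsch-Gordan coefficients. *J. Math. Phys.* 52.
- Batatia, I., et al. (2023). A general framework for equivariant neural networks on reductive Lie groups. *NeurIPS*.
- Bernstein, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.* 6.
- Bochkarev, A., Lysogorskiy, Y., and Drautz, R. (2026). Fast contracted Clebsch-Gordan tensor products for equivariant graph neural networks. arXiv:2605.15073.
- Bogatskiy, A., et al. (2020). Lorentz group equivariant neural network for particle physics. *ICML*.
- Bostan, A., Salvy, B., and Schost, É. (2010). Fast conversion algorithms for orthogonal polynomials. *Linear Algebra Appl.* 432.
- Bremer, J., Pang, Q., and Yang, H. (2019). Fast algorithms for the multi-dimensional Jacobi polynomial transform. arXiv:1901.07275.
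- Bürgisser, P., Clausen, M., and Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.
- De Sa, C., Gu, A., Puttagunta, R., Ré, C., and Rudra, A. (2018). A two-pronged progress in structured dense matrix vector multiplication. *SODA*.
- Driscoll, J. R., Healy, D. M., and Rockmore, D. N. (1997). Fast discrete polynomial transforms with applications to data analysis for distance transitive graphs. *SIAM J. Comput.* 26.
- Elliott, J. P. (1958). Collective motion in the nuclear shell model II. *Proc. R. Soc. A* 245.
- Fang, X., Fourier, G., and Littelmann, P. (2017). Essential bases and toric degenerations arising from birational sequences. *Adv. Math.* 312. arXiv:1510.02295.
- Grosshans, F. D. (1997). *Algebraic Homogeneous Spaces and Invariant Theory*. Springer LNM 1673.
- Healy, D. M., Rockmore, D. N., Kostelec, P. J., and Moore, S. (2003). FFTs for the 2-sphere: improvements and variations. *J. Fourier Anal. Appl.* 9.
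- Heyraud, V., Weller-Davies, Z., and Tilly, J. (2026). Integral formulas for vector signal tensor products. arXiv:2603.08630.
- Liang, C., et al. (2026). Spin-weighted spherical harmonics enable complete and scalable E(3)-equivariant networks. arXiv:2607.01408.
- Luo, S., Chen, T., and Krishnapriyan, A. S. (2024). Enabling efficient equivariant operations in the Fourier basis via Gaunt tensor products. *ICLR*.
- Maslen, D. K. (1998). Efficient computation of Fourier transforms on compact groups. *J. Fourier Anal. Appl.* 4.
- Molev, A. I. (2006). Gelfand-Tsetlin bases for classical Lie algebras. *Handbook of Algebra* 4.
- Ruzsa, I. Z. (1999). An analog of Freiman's theorem in groups. *Astérisque* 258.
- Seifert, B. (2019). FFT and orthogonal discrete transform on weight lattices of semi-simple Lie groups. arXiv:1901.06254.
- Sharp, R. T., and Lam, C. S. (1969). Internal-labeling problem. *J. Math. Phys.* 10.
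- Thomas, N., et al. (2018). Tensor field networks. arXiv:1802.08219.
- Xie, Y., Daigavane, A., Kotak, M., and Smidt, T. (2025). The price of freedom: exploring expressivity and runtime tradeoffs in equivariant tensor products. *ICML*.
- Xie, Y., Daigavane, A., Kotak, M., and Smidt, T. (2026). Asymptotically fast Clebsch-Gordan tensor products with vector spherical harmonics. arXiv:2602.21466.
- Zeilberger, D. (1990). A holonomic systems approach to special functions identities. *J. Comput. Appl. Math.* 32.

## A Notation and Standard Facts

We write $\mathbb N=\{0,1,\dots\}$. The letter $C$ denotes constants that may change from line to line. A subset of $\mathbb N^k$ is *down-closed* if it contains $m'$ whenever it contains $m$ and $0\le m'\le m$ coordinatewise.

Highest weight vectors have norm one. The vector $v_\lambda\otimes v_\mu$ generates a copy of $V_{\lambda+\mu}$. Hence the functions $g\mapsto\xi(gv_\lambda)$, $\xi\in V_\lambda^*$, form a graded algebra $\bigoplus_\lambda V_\lambda^*$, and this algebra is finitely generated. For the same reason,

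$$\langle g'v_{\lambda+\mu},gv_{\lambda+\mu}\rangle=\langle g'v_\lambda,gv_\lambda\rangle\,\langle g'v_\mu,gv_\mu\rangle.\tag{5}$$

Beyond textbook representation theory, we use two published results.

**Fact A.1** (Hadžiev and Grosshans; see Grosshans, 1997, §9). If a complex reductive group acts rationally by automorphisms on a finitely generated commutative algebra, then the invariants of a maximal unipotent subgroup form a finitely generated algebra.

For the second result, let $G$ be the product of a torus and a simply connected semisimple group. A reduced word $s_{i_1}\cdots s_{i_N}$ for the longest element of the Weyl group enumerates the positive roots as $\beta_j=s_{i_1}\cdots s_{i_{j-1}}\alpha_{i_j}$. Let $f_\beta$ be a root vector of weight $-\beta$, and put

$$\eta(y)=\exp(y_1f_{\beta_1})\cdots\exp(y_Nf_{\beta_N}).$$

Given a monomial order, let $S_\lambda\subset\mathbb N^N$ be the set of lowest exponents of the polynomials $\xi(\eta(y)v_\lambda)$, for $0\ne\xi\in V_\lambda^*$.

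**Fact A.2** (Fang et al., 2017, §§7, 10 and 12). For every reduced word there is a monomial order for which the monoid $\Gamma=\{(\lambda,a):a\in S_\lambda\}$ is finitely generated.

## B Standard Bases

This appendix defines the bases and proves Lemma 5.1. The lemma passes to product bases of $G\times G$ by taking products of the data in (3), so we treat one irrep at a time.

### B.1 PBW bases

To define the bases we may pass to a finite cover of $G$ as in Fact A.2. Fix a reduced word and its monomial order. Let $e_{\lambda,b}$ be the coefficient of $y^b$ in $\eta(y)v_\lambda$. Then (3) holds with $\Omega=U(1)^N$, $P_0=1$, $\gamma=\eta$ and the coordinate characters.

By the PBW theorem, these coefficients span $V_\lambda$. So $\xi\mapsto\xi(\eta(y)v_\lambda)$ is injective, and $|S_\lambda|=d_\lambda$.

Choose generators $(\kappa^{(l)},a^{(l)})$ of $\Gamma$. Choose $h_l\in V^*_{\kappa^{(l)}}$ whose polynomial has lowest term $y^{a^{(l)}}$. For each $(\lambda,a)\in\Gamma$, take the lexicographically least nonnegative integer vector $A$ with

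$$\sum_lA_l\,(\kappa^{(l)},a^{(l)})=(\lambda,a).$$

These vectors form a set $\mathcal A$ in bijection with $\Gamma$. It is down-closed, because the lexicographic order respects addition.

The product $h^A=\prod_lh_l^{A_l}$ lies in $V_\lambda^*$, and its polynomial has lowest term $y^a$. Therefore the matrix

$$U_\lambda=\big(h^{A(\lambda,a)}(e_{\lambda,b})\big)_{a,b\in S_\lambda}\tag{6}$$

is unitriangular. In particular, $(e_{\lambda,b})_{b\in S_\lambda}$ is a basis of $V_\lambda$.

The construction so far applies to every word and every weight. To define *the* PBW basis of $V_\lambda$, we choose the word according to $\lambda$. Number the simple roots so that $\lambda_{\alpha_1}\ge\lambda_{\alpha_2}\ge\cdots$. We want an enumeration in which, for each $i$, the roots in the span of $\alpha_i,\alpha_{i+1},\dots$ come last. Extending reduced words along this chain of parabolic subgroups gives an enumeration in which they come first. Its reverse also arises from a reduced word, and we use that one.

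It remains to bound the labels. Let $\alpha_l$ be the first simple root that occurs in $\beta_j$. For $i<l$, the $j$-th factor of $\eta(y)$ and all later factors fix the highest weight vector of the $i$-th fundamental representation. As a module for the semisimple part, $V_\lambda$ embeds in a tensor product with $\lambda_{\alpha_i}$ copies of the $i$-th fundamental representation. Hence

$$\deg_{y_j}\big(\eta(y)v_\lambda\big)\le C\sum_{i\ge l}\lambda_{\alpha_i}\le C\lambda_{\alpha_l}\le C\lambda_{\beta_j}.\tag{7}$$

### B.2 Gelfand-Tsetlin bases

Let $G_j$ be $U(j)$ for $j\ge1$, or $SO(j)$ or $\mathrm{Spin}(j)$ for $j\ge2$, and let $G=G_n$. A GT pattern lists a highest weight for each $G_j$ with $j<n$, subject to the interlacing conditions. The corresponding isotypic projectors commute, and their product projects onto the line of one GT vector (see Molev, 2006).

For $SU(n)$, extend each irrep to $U(n)$ by making the last entry of its highest weight zero. This is additive in the weight, so (5) still holds. We then read (3) in $U(n)$. If $SU(n)$ occurs as $\tilde G$ or as a factor of it, we replace it by $U(n)$.

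Let $T_j$ be the maximal torus of $G_j$, and let $\kappa$ be a dominant weight of $G_j$. Consider the operator

$$\int_{G_j}\int_{T_j}t^{-\kappa}\prod_{\beta>0}(1-t^{-\beta})\;ktk^{-1}\,dt\,dk.\tag{8}$$

On an irrep $V_{\kappa'}$, the average of $ktk^{-1}$ over $k$ is the character at $t$ divided by $d_{\kappa'}$. By Weyl's character formula, (8) is therefore $1/d_\kappa$ times the projector onto type $\kappa$.

For each GT vector $e\in V_\lambda$, the function $g\mapsto\langle e,gv_\lambda\rangle$ is analytic and not identically zero. There are countably many such functions, so some $g_0\in G$ is a zero of none of them. Applying the operators (8) for all rows of a pattern to $g_0v_\lambda$ gives a nonzero multiple of its GT vector. This is (3) with

$$\Omega=\prod_{j<n}(G_j\times T_j),\qquad\gamma=\Big(\prod_{j<n}k_jt_jk_j^{-1}\Big)g_0,$$

where $b$ is the pattern. For half-integer patterns, round the entries down and absorb the remaining fixed character into $P_0$.

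Interlacing confines the pattern to a box. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the usual entries of $\lambda$, and consider entry $i$ of row $n-p$.

- In the unitary case it lies in $[\lambda_{i+p},\lambda_i]$. These lengths are exactly the numbers $\lambda_\beta$.
- In the orthogonal case, $1\le p\le n-2i$. The entry lies in $[\,|\lambda_{i+p}|,\lambda_i]$ if $i+p\le\lfloor n/2\rfloor$, and in $[-\lambda_i,\lambda_i]$ otherwise. The $n-2i$ roots with first index $i$ give the values $\lambda_i\pm|\lambda_{i'}|$ for $i'>i$, and also $2\lambda_i$ when $n$ is odd. So the intervals can be matched with roots to have length at most $2\lambda_\beta$.

This proves Lemma 5.1. We will also use that the endpoints of these intervals are Lipschitz and positively homogeneous in $\lambda$.

## C Proofs

### C.1 Proof of Lemma 3.1

Put $\mathbb F=\mathbb C(y)$ and $E=E(F,\mathcal P)$. Let $\mathcal N\subset\mathbb F\otimes F$ be the span of the relations. Each $\mathcal P^t$ is defined by bounds on partial degrees, so it contains all divisors of its nonzero elements. We use the following form of Cramer's rule.

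> (∗) Let $m\le K$. If a subspace of $\mathbb F^m$ is spanned by vectors with entries in $\mathcal P^t$, then it is the kernel of a surjection $\mathbb F^m\to\mathbb F^{m'}$ whose matrix has entries in $\mathcal P^{Kt}$.

Indeed, choose a basis from the spanning vectors. Its annihilator has a basis whose entries are zero or signed minors.

*Step 1: generators.* Choose a longest list $f_1,\dots,f_m\in F$ for which the map $(p_i)\mapsto\sum_ip_if_i$, with $p_i\in\mathcal P$, is injective. The hypothesis gives $m\le K$. By maximality, each $f\in F$ satisfies

$$q_ff=\sum_ia_{f,i}f_i,\qquad q_f,a_{f,i}\in\mathcal P,\quad q_f\ne0.$$

Put $R(f)=a_f/q_f\in\mathbb F^m$. We choose $R(0)=0$ and take $R(f_i)$ to be the $i$-th unit vector. Let $\pi:\mathbb F^m\to E$ send that unit vector to $[f_i]$. Then $\pi R(f)=[f]$.

*Step 2: linearity.* For $c\in\mathbb C$, each defect $R(f+cf')-R(f)-cR(f')$ lies in $\ker\pi$. After clearing its three denominators, it has entries in $\mathcal P^3$. Apply (∗) to the span of the defects. This gives a surjection $W:\mathbb F^m\to\mathbb F^{m'}$ with entries in $\mathcal P^{3K}$ and a factorization $\pi=\pi_1W$. The map $R_1=WR$ is $\mathbb C$-linear, and $\pi_1R_1(f)=[f]$.

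*Step 3: a common denominator.* Let $q$ be the least common denominator of the vectors $R_1(f)$, as $f$ runs over a basis of $F$. Then $qR_1(f)$ is polynomial for every $f$.

For each irreducible factor $p$ of $q$, the $f$ for which $(q/p)R_1(f)$ is polynomial form a proper subspace of $F$. Choose $f_*$ outside these finitely many subspaces. The least common denominator of $R_1(f_*)$ is then $q$. It divides $q_{f_*}$, so $q\in\mathcal P$.

Put $R_2=qR_1$ and $\pi_2=\pi_1/q$. The identity $q_fR_2(f)=qWa_f$ shows that $R_2(f)$ has entries in $\mathcal P^{3K+2}$.

*Step 4: the remaining relations.* Extend $R_2$ to an $\mathbb F$-linear map $\mathbb F\otimes F\to\mathbb F^{m'}$. It is onto, because the vectors $R_2(f_i)$ are the columns of $qW$. The composite $\pi_2R_2$ is the quotient map onto $E$. Hence $\pi_2$ is onto, with kernel $R_2(\mathcal N)$.

This kernel is spanned by vectors with entries in $\mathcal P^{3K+3}$. By (∗), it is the kernel of a surjection $W'$ with entries in $\mathcal P^{K(3K+3)}$. So $W'$ identifies $E$ with $\mathbb F^{m''}$ for some $m''\le K$. The coordinates of $[f]$ are $W'R_2(f)$, and they lie in $\mathcal P^{3K^2+6K+2}\subset\mathcal P^t$. ∎

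### C.2 Proof of Theorem 3.2

We use the scales $s=1,2,\dots,s_*$, where $s_*$ is the least power of two with $s_*\ge\max_jL_j$. For each $s$-cube $Q$ meeting $I$, put

$$E_Q=E(F_Q,\mathcal P_s),\qquad f_Q=\sum_{x\in Q\cap I}c_x\phi_x.$$

Give $E_Q$ a basis from Lemma 3.1.

*Computing $f$.* At scale $1$, the code of $f_Q$ is $c_x$ times a constant vector.

Let $Q'$ be an $s$-cube inside a $2s$-cube $Q$. Every relation for $Q'$ is also a relation for $Q$. So there is an $\mathbb F$-linear map $E_{Q'}\to E_Q$ with $[f]\mapsto[f]$. Its matrix has size at most $K\times K$ and does not depend on $c$. It sends the code of $f_{Q'}$ in $E_{Q'}$ to its code in $E_Q$, and both codes have entries in $\mathcal P_{2s}^t$.

Take a product grid of roots of unity, with $O(M_s)$ points, that is large enough to interpolate $\mathcal P_{2s}^t$. Rescale its axes generically so that the matrix has no pole on it. Evaluate the old code by FFT, multiply pointwise by the precomputed values of the matrix, and interpolate. This costs $O(M_s\log M)$. Adding the results over the children of $Q$ gives the code of $f_Q$.

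By (a), each scale costs $O(M\log M)$, and there are $O(\log M)$ scales.

Multiplication $\mathbb F\otimes F_Q\to\mathbb F$ kills all relations. So there are fixed $\psi_{Q,i}\in\mathbb F$ such that a polynomial with code $(p_i)$ equals

$$\sum_ip_i\psi_{Q,i}.\tag{9}$$

At most $K$ cubes remain at scale $s_*$. Evaluate (9) for each of them on a grid as above, add, and interpolate. This gives $f$.

*Recovering $c$.* Assume (c). We define a recursive procedure for a cube $Q$. Its input is the list of coefficients of $y^{a(x)}$ in $f_Q$, for $x\in Q\cap I$. Its output consists of the corresponding $c_x$ and the code of $f_Q$. At scale $1$, the input is $c_x$ itself.

At larger scales, visit the children in lexicographic order. If $y^{a(x)}$ occurs in $\phi_{x'}$, then $x'\le x$ coordinatewise. So the coefficients belonging to a child receive contributions only from that child and from earlier ones. After solving a child $Q'$ recursively, subtract the contribution of $f_{Q'}$ from the inputs of all later children. Once all children are solved, merge their codes as before. Treat the cubes at scale $s_*$ in the same order.

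It remains to bound the cost of a subtraction between two $s$-cubes. Since $\Psi$ is injective, the required exponents $a(x)$ lie in a box with sides $O(\min(s,L_j))$. Expand the functions $\psi_{Q',i}$ of (9) in the field $\mathbb C((y_1))\cdots((y_d))$. The code has partial degrees $O(\min(s,L_j))$. Hence only a box of $O(M_s)$ coefficients of each series is relevant, and we precompute these.

A subtraction is thus a bounded number of convolutions and costs $O(M_s\log M)$. Each cube takes part in a bounded number of subtractions. By (a), the total is $O(M\log^2M)$. ∎

### C.3 Proof of Lemma 4.2

We first bound slices of $T$. Split its variables in any way as $(v,w)\in\mathbb Z^p\times\mathbb Z^e$. Let $Q_0$ be any translate of $\{0,\dots,s-1\}^p$, and put

$$Y=\operatorname{span}\{w\mapsto T(v_0,w+\sigma):v_0\in Q_0,\ \|\sigma\|_\infty\le s\}.$$

For $v_1\in Q_0$, let $\ell_{v_1}$ be the Lagrange polynomial that is $1$ at $v_1$ and $0$ on the rest of $Q_0$. It has degree $O(s)$. The functions

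$$(v,w)\longmapsto\ell_{v_1}(v)\,T(v+v_0-v_1,\,w+\sigma)$$

lie in the space of Definition 4.1 with parameter $O(s)$. Their restrictions to $Q_0\times\mathbb Z^e$ span $\mathbb C^{Q_0}\otimes Y$. So $s^p\dim Y=O(s^{p+e})$, and

$$\dim Y=O(s^e),\tag{10}$$

uniformly in $Q_0$.

Now let $Q\subset\mathbb Z^k$ be an $s$-cube. The space $\mathcal P_sF_Q$ is spanned by the polynomials $y^\sigma\phi_x$ with $x\in Q$ and $0\le\sigma_j<\min(s,L_j)$. The coefficient of $y^z$ in this polynomial is $T(x,z_0+z-\sigma)$ if $0\le z_j-\sigma_j<L_j$ for all $j$, and is zero otherwise.

If $L_j>s$, call $z_j$ *interior* when $s-1\le z_j<L_j$. An interior value passes the cutoff for every $\sigma_j$. If $L_j\le s$, no value is interior. In either case, fewer than $2\min(s,L_j)$ other values of $z_j$ can occur.

Partition the exponents into cells. In a cell, the coordinates in some set $J$ range over the interior, and each remaining coordinate has one fixed non-interior value. For each $J$ there are $O(\prod_{j\notin J}\min(s,L_j))$ cells.

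On a cell, each coefficient function is either zero or a shifted slice of $T$ in the variables $z_J$. The other arguments of $T$ stay in one translated cube of side $s$. By (10), the restrictions to the cell span a space of dimension $O(s^{|J|})$. Since $L_j>s$ for $j\in J$, summing over the cells gives $\dim(\mathcal P_sF_Q)=O(M_s)$. ∎

### C.4 Proof of Theorem 4.4

Fix a Weyl-invariant Euclidean norm on the weights of $\Omega$. Let $\mathcal R_s$ be the span of the matrix coefficients of the irreps with highest weight of norm at most $s$. This space is stable under conjugation and under invariant vector fields. We have $\mathcal R_s\mathcal R_{s'}\subset\mathcal R_{s+s'}$, and (2) gives $\dim\mathcal R_s=\Theta(s^{\dim\Omega})$ for $s\ge1$.

*Step 1: replacing the integral by a differential operator.* Let $\rho$ be half the sum of the positive roots. On the weight lattice translated by $\rho$, take a Lagrange polynomial of degree $O(s)$ that is $1$ at $\rho$ and $0$ at all other points of norm at most $2s+\|\rho\|$. Sum it over the Weyl group. The result is $1$ at $\rho$, and is $0$ at $\kappa+\rho$ for every dominant $\kappa\ne0$ with $\|\kappa\|\le2s$.

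The Harish-Chandra isomorphism turns it into a bi-invariant differential operator $\Pi$ of order at most $t=O(s)$. For every polynomial function $f$, the difference $\Pi f-\int f$ is orthogonal to $\mathcal R_{2s}$. Multiplying this difference by $h\in\mathcal R_s$ gives a function orthogonal to $\mathcal R_s$. Hence

$$\operatorname{proj}_{\mathcal R_s}(h\,\Pi f)=h\int_\Omega f\qquad(h\in\mathcal R_s).\tag{11}$$

*Step 2: cells.* The functions in Definition 4.1 vanish wherever some $x_j<-s$. Partition the rest of $\mathbb Z^{k+l}$ into cells. In a cell, the $x_j$ with $j$ in some set $J$ range over $[s+t,\infty)$, the other $x_j$ have fixed values in $[-s,s+t)$, and $w$ is unrestricted. For each $J$ there are $O(s^{k-|J|})$ cells. It suffices to bound the dimension on one cell by $O(s^{|J|+l})$.

Write $v=(x_J,w)$ for the free variables. For $s\le i\le s+t$, consider the following space of functions of $v$ and $\tau\in\Omega$:

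$$\mathcal U_i=\Big(\prod_{j\in J}P_j^{\,x_j-i}\Big)\chi^w\cdot\mathcal R_{Ci}\cdot\mathbb C[v]_{\le i}.$$

Fix $C$ large enough. On the cell, every function in Definition 4.1 is then the integral over $\Omega$ of an element of $\mathcal U_s$. Also $\mathcal U_i\subset\mathcal U_{i+1}$, and by the Leibniz rule each invariant vector field maps $\mathcal U_i$ into $\mathcal U_{i+1}$. Therefore $\Pi\,\mathcal U_s\subset\mathcal U_{s+t}$.

*Step 3: counting.* Let $f_1,\dots,f_q\in\mathcal U_s$ have integrals that are linearly independent as functions of $v$. By (11), the linear map

$$(h_1,\dots,h_q)\longmapsto\sum_ih_i\,\Pi f_i\qquad(h_i\in\mathcal R_s)$$

is injective. Its image lies in $\mathcal R_s\,\mathcal U_{s+t}$, which has dimension $O(s^{\dim\Omega+|J|+l})$. Dividing by $\dim\mathcal R_s$ gives $q=O(s^{|J|+l})$. ∎

### C.5 Proof of Theorem 5.2

If the outputs use PBW bases, replace $G$ by a finite cover as in Fact A.2. This does not change the equivariant maps.

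*Step 1: the transform.* Let $\xi_0\in V_\nu^*$ be the lowest weight vector with $\xi_0(v_\nu)=1$. The map $B\mapsto\xi_0\circ B$ is an isomorphism from $\operatorname{Hom}_G(\tilde V_\lambda,V_\nu)$ to $H_{\lambda,\nu}$. Schur's lemma gives

$$d_\nu\int_G\xi_0(g^{-1}v)\,gv_\nu\,dg=v\qquad(v\in V_\nu),$$

so (4) is the inverse isomorphism.

By Fact A.1, $H$ has homogeneous generators $u_1,\dots,u_k$, of degrees $(\lambda^{(l)},\nu^{(l)})$. Write $(\lambda(m),\nu(m))$ for the degree of $u^m$. It is linear in $m$.

Let $\mathcal M$ consist of those $m\in\mathbb N^k$ for which $u^m$ is not a linear combination of lexicographically smaller monomials. These monomials form a homogeneous basis of $H$. The set $\mathcal M$ is down-closed, since a linear dependence can be multiplied by any monomial. It follows that

$$\bigoplus_{m\in\mathcal M,\ \lambda(m)=\lambda}B_{u^m}$$

is a branching transform. In particular, for every dominant $\lambda'$,

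$$\sum_{m\in\mathcal M,\ \lambda(m)=\lambda'}d_{\nu(m)}=\dim\tilde V_{\lambda'}.\tag{12}$$

*Step 2: the entries are holonomic.* Let $\nu=\nu(m)$ and $\xi\in V_\nu^*$. Normalize the input basis by (3). Then

$$\xi(B_{u^m}e_{\lambda,b})=d_\nu\int_{G\times\Omega}\xi(gv_\nu)\,P_0(\tau)\chi(\tau)^{-b}\prod_lu_l\big(g^{-1}\gamma(\tau)\tilde v_{\lambda^{(l)}}\big)^{m_l}\,dg\,d\tau.\tag{13}$$

We choose the functionals $\xi$ according to the output basis.

- **GT outputs.** Take $\xi=\langle e_{\nu,a},\cdot\rangle$ and label the row by $(m,a)$. Let primes mark the data of (3) for the output basis. By (5),
$$\xi(gv_\nu)=\int_{\Omega'}\overline{P_0'(\tau')}\,\chi'(\tau')^a\prod_l\big\langle\gamma'(\tau')v_{\nu^{(l)}},gv_{\nu^{(l)}}\big\rangle^{m_l}\,d\tau'.$$
- **PBW outputs.** Take $\xi=h^A$, with $A\in\mathcal A$ of weight $\nu$, and label the row by $(m,A)$. Then
$$\xi(gv_\nu)=\prod_lh_l(gv_{\kappa^{(l)}})^{A_l}.$$

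Split the rows into a bounded number of classes according to which data from the finite lists they use. In each class, (13) is $d_\nu$ times an array from Theorem 4.4, and the exponents are exactly the row and column labels. Only finitely many arrays arise as $\lambda$ varies. The factor $d_\nu$ and the normalizations of the bases are diagonal scalings, which cost $O(D)$.

*Step 3: counting cubes.* By Lemma 5.1, the columns lie in a box with sides $L_\beta=C(\lambda_\beta+1)$, where $\beta$ runs over the positive roots of $\tilde G$. Pad the input with zeros to fill this box. Then

$$M=\Theta(D),\qquad M/M_s=\Theta\Big(\prod_\beta(\lambda_\beta/s+1)\Big).$$

The $s$-cube containing a row is found by dividing its label by $s$ and rounding down. Put $m'=\lfloor m/s\rfloor$. Then $m'\in\mathcal M$, and

$$\lambda(m')=\lambda/s+O(1),\qquad\nu(m')=\nu(m)/s+O(1).$$

For fixed $m'$, the second part of the label meets $O(d_{\nu(m')})$ cubes:

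- In the GT case, $a$ lies within $O(s)$ of $s$ times the box for $\nu(m')$ from Appendix B.2. By (2), this region meets $O(d_{\nu(m')})$ cubes.
- In the PBW case, $\lfloor A/s\rfloor$ belongs to $\mathcal A$ and has weight $\nu(m')+O(1)$. There are $d_{\nu'}$ elements of $\mathcal A$ of each weight $\nu'$, so (2) gives the same bound.

By (12) and (2), the total number of cubes is at most

$$C\sum_{\lambda'=\lambda/s+O(1)}\dim\tilde V_{\lambda'}\le C\prod_\beta(\lambda_\beta/s+1)\le CM/M_s.$$

This is (a). Theorem 4.3 now applies the matrix in $O(D\log^2D)$ operations. For GT outputs, the proof is complete.

*Step 4: PBW coordinates.* For each output vector $v\in V_\nu$, we have computed the numbers $h^A(v)$. Its PBW coordinates are obtained by applying $U_\nu^{-1}$ from (6). We show that this costs $O(d_\nu\log^2d_\nu)$.

Let $\Delta$ be the finite set of differences $b-a^{(l)}$, where $y^b$ is a monomial of the polynomial of $h_l$ other than the lowest one. Each element of $\Delta$ is positive in the monomial order. So no nontrivial nonnegative integer combination of them vanishes. By Gordan's theorem, there is an integer linear form $\ell$ with $\ell\ge1$ on $\Delta$. For a large integer $C$, the map

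$$\Psi a=\big(\ell(a),\ a_1+C\ell(a),\ \dots,\ a_N+C\ell(a)\big)$$

is injective and is coordinatewise nonnegative on $\Delta$.

Apply Theorem 3.2 to the polynomials

$$\phi_{\Psi a}=h^{A(\nu,a)}(\eta(y)v_\nu),\qquad a\in S_\nu.$$

By (7), we may take $L_j=C(\nu_{\beta_j}+1)$, so that $M=\Theta(d_\nu)$. Condition (c) holds by the choice of $\Psi$. Condition (a) holds because $S_\nu$ lies in this box and $\Psi$ is Lipschitz.

For (b), let $\Psi a$ range over one $s$-cube. Then $a$ varies by $O(s)$. The vector $\lfloor A(\nu,a)/s\rfloor$ lies in $\mathcal A$, and its image in $\Gamma$ is $(\nu,a)/s+O(1)$. Since $\mathcal A\to\Gamma$ is injective, this vector takes a bounded number of values. So the exponents $A(\nu,a)$ lie in a bounded number of $s$-cubes. The coefficient of $y^b$ in the polynomial of $h^A$ is a holonomic array in $(A,b)$, by Theorem 4.4 on the torus $U(1)^N$. Lemma 4.2, applied to each of these cubes, gives (b).

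The second part of Theorem 3.2 therefore applies the inverse of $U_\nu^{\mathsf T}$ in $O(d_\nu\log^2d_\nu)$ operations. By transposition, the same holds for $U_\nu^{-1}$. Summing over all paths and using (12) gives $O(D\log^2D)$. ∎
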